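\documentclass[prl,floatfix,letterpaper,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ketbra}[2]{|{#1}\rangle\!\langle{#2}|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Large spectral gaps force stabilizer structure:\\
limits of certification with Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stabilizer states and codes can be certified from a number of Pauli
measurements that does not grow with the number of qubits. We prove a
converse, which follows from a general property of spectral gaps.
Consider a sum of Pauli operators, of any weight and with any
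commutation pattern, whose coefficients have absolute sum $\lambda$. If
its spectrum has a gap $\Delta$, then the space below the gap,
\emph{whatever its dimension}, approximately contains a state that a
Clifford circuit compresses to $k$ qubits, where $k$ depends only on
$\lambda/\Delta$ and the accuracy. In general our bound on $k$ is
exponential in a power of $\lambda/\Delta$. For a unique ground state it
is quadratic up to logarithms, and this is optimal. It follows that (i)
any subspace certifiable from $N$ copies, with one Pauli observable
measured per copy, approximately contains such a state with $k$ bounded
in terms of $N$, (ii) for a pure target $k$ is nearly linear in $N$, and
(iii) the ground energy problem is NP-complete when the promise interval
is a small constant fraction of $\lambda$ and is free of all eigenvalues.
\end{abstract}

\maketitle

Direct fidelity estimation~\cite{SLP,FL} is a standard way of checking a
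many-qubit experiment against its design~\cite{Lanyon}. Each run
measures one Pauli observable and records one bit. As da Silva,
Landon-Cardinal and Poulin emphasized~\cite{SLP}, for a stabilizer state
the total number of runs does not depend on the number of qubits $n$.
The same holds for a stabilizer code, since a random stabilizer detects
any state orthogonal to the code with probability one half.

Stabilizer states are easy to simulate, however, and one would like the
same economy for devices that do something classically hard. There is a
good classical reason to hope for it. The transcript of any classical
computation can be padded so that a few random parities expose any
error~\cite{ALMSS}. Parities are Pauli observables, so the valid padded
transcripts span a subspace that is certified at size-independent cost.
A well-chosen encoding might do the same for quantum computations,
perhaps with a highly degenerate subspace and a test unrelated to Monte
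Carlo sampling.

The standard bounds do not exclude this. The cost of the original
estimator is governed by stabilizer entropies~\cite{LOH}, but that is a
statement about one estimator. Lower bounds for arbitrary Pauli
protocols were proved in~\cite{FOS} for Haar-random and stabilizer
targets, for general pure targets in a restricted range of accuracies,
and in a relaxation where the device need not be a quantum state (see
also~\cite{SZ}). A closely related question arises in work on the
quantum PCP conjecture: can the gap of a Hamiltonian be amplified while
the absolute sum of its Pauli coefficients stays bounded~\cite{NN,SV}?

In this Letter we show that no subspace with a size-independent Pauli
test can stay far from the stabilizer formalism. The obstruction is a
structure theorem for gapped Hamiltonians, which assumes neither
locality, nor commutativity, nor absence of frustration. We say that a
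pure state has \emph{nullity} at most $k$~\cite{BCHK} if it equals
\begin{equation}
U\big(\ket{\chi}\otimes\ket{0}^{\otimes(n-k)}\big)
\end{equation}
for a Clifford circuit $U$ and a $k$-qubit state $\ket\chi$. Stabilizer
states have nullity zero, and for bounded $k$ every Pauli expectation
value can be computed in time polynomial in $n$.
Table~\ref{tab} collects our bounds on $k$.

The next two sections treat gapped Hamiltonians, first with arbitrary
degeneracy and then with a unique ground state. We then draw the
consequences for certification and for complexity. Formal statements and
complete proofs are in the appendices.

\begin{table}[b]
\scriptsize
\begin{tabular}{|c|c||c|c|}
\cline{3-4}
\multicolumn{2}{c||}{} & \textbf{Sufficient $k$} & \textbf{Needed in an example}\\
\hline
Gap $\Delta$ & Any degeneracy & $2^{\mathrm{poly}(\lambda/\Delta,\,1/\eta)}$
 & $\Omega(\lambda^2/\eta\Delta^2)$\\
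\cline{2-4}
 & Unique ground state & $\tilde\cO(\lambda^2/\eta\Delta^2)$
 & $\Omega(\lambda^2/\eta\Delta^2)$\\
\hline
$N$ runs & Any subspace & $2^{\mathrm{poly}(N)}$ & $\Omega(\epsilon N)$\\
\cline{2-4}
 & Pure state & $\cO(\epsilon N\log^3 2N)$ & $\Omega(\epsilon N)$\\
\hline
\end{tabular}
\caption{Nullity $k$ of a state lying almost entirely below a spectral
gap, or almost entirely in a certifiable subspace. The missing weight is
at most $\eta$ in the first two rows. For a test that detects infidelity
$\epsilon$, it is at most $\epsilon$ in the third row and $4\epsilon$ in
the fourth. The notation $\tilde\cO$ hides a factor
$\log^3(4\lambda/\eta\Delta)$. No entry depends on $n$.\label{tab}}
\end{table}

{\em Gapped Pauli Hamiltonians}---Up to a constant shift, any $n$-qubit
Hamiltonian can be written as
\begin{equation}
H=\sum_{P\ne I}c_PP,\qquad \lambda=\sum_{P\neq I}|c_P|,
\label{eq:H}
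\end{equation}
where $P$ runs over the Pauli operators. For example, an average of
norm-one terms, each acting on $\ell$ qubits after a Clifford circuit of
its own, has $\lambda\le2^\ell$. Suppose that $H$ has some eigenvalue at
most $a$ and none in $(a,a+\Delta)$. The band below the gap may have any
dimension and any width. We prove (Theorem~\ref{thm:band}) that some
state of nullity
\begin{equation}
k\le 2^{\mathrm{poly}(\lambda/\Delta,\,1/\eta)}
\label{eq:band}
\end{equation}
has weight at least $1-\eta$ in this band.

Earlier results of this kind assume the algebraic structure at the
outset. They concern stabilizer Hamiltonians perturbed by a few Pauli
operators~\cite{GOL}, noncontextual Hamiltonians~\cite{KL}, or almost
commuting two-local terms~\cite{FNP}. Here the structure is deduced from
the spectrum. Some hypothesis is needed, since there are Hamiltonians
with no low-energy stabilizer states~\cite{CCNN}. The analogous claim
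for entanglement is false, because a bounded coupling and a constant gap
allow arbitrarily entangled ground states~\cite{AHL}.

The proof has two steps, both of which discard the terms of $H$ outside
a subgroup of the Pauli group. The first step needs no gap. If the
subgroup acts on many qubits, it can be halved at a small cost in ground
energy. The reason is that a projector onto low energies can be imitated
by a short random product of terms, and among many Pauli operators, two
must commute with this sample in the same way. Repeating the step would
let the small costs accumulate, and the second step prevents this. For a
suitable class of subgroups, the truncated spectrum lies close to the
original one, so the ground energy cannot drift across the gap. A
smallest subgroup in this class whose energy is still below the gap must
therefore act on few qubits.

{\em Unique ground states}---When the band is a single state $\psi$, a
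different argument gives the optimal dependence
(Theorem~\ref{thm:unique}). A state of nullity
\begin{equation}
k=\cO\Big(\frac{\lambda^2}{\eta\Delta^2}\log^3\frac{4\lambda}{\eta\Delta}\Big)
\label{eq:unique}
\end{equation}
has fidelity at least $1-\eta$ with $\psi$. A superposition of
$\ket{0\cdots0}$ and the W state shows that only the logarithm can be
improved. Here we dephase $\psi$ with a random sample of terms, which
creates little entropy. The resulting state is almost invariant under
each Pauli operator that has a noticeable expectation value in $\psi$.
These operators cannot generate many qubits, since dephasing with all of
them would make those qubits maximally mixed.

{\em Certification of states and codes}---Let $\Pi$ project onto a
nonzero target subspace. An \emph{$(\epsilon,N)$-test} receives $N$
independent copies of a state $\sigma$ and measures one Pauli observable
on each, chosen adaptively. It must accept with probability at least
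$2/3$ if $\tr\Pi\sigma=1$, and at most $1/3$ if
$\tr\Pi\sigma\le1-\epsilon$. Any Pauli protocol that estimates
$\tr\Pi\sigma$ to within $\epsilon/3$ provides such a test.

Gapped parent Hamiltonians are a familiar source of
certificates~\cite{Cramer}. A minimax argument reverses the implication,
and turns any test into a Hamiltonian with $\lambda/\Delta=\cO(N)$. The
target subspace therefore holds more than $1-\epsilon$ of the weight of
some state of nullity $2^{\mathrm{poly}(N)}$ (Theorem~\ref{thm:test}).
Encoding, gauge freedom and adaptivity cannot avoid this conclusion. For
a pure target and $\epsilon\le1/8$ we obtain
\begin{equation}
N\log^3(2N)=\Omega(k/\epsilon),
\label{eq:runs}
\end{equation}
where $k$ is the least nullity of a state with fidelity at least
$1-4\epsilon$ to the target. Some targets attain this bound up to the
logarithm.

Two limitations should be kept in mind.
\begin{enumerate}
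\item[\bf L1] For a degenerate band we find one state of low nullity,
and make no claim about the others. We do not know whether
Eq.~\eqref{eq:band} can be made polynomial.
\item[\bf L2] Each run records only the sign of a Pauli observable, as
in~\cite{SLP,FL,FOS}. Protocols that use all $n$ single-qubit outcomes
are more powerful~\cite{HPS,GHO,CLS} and are not covered. Also, since
$k\le n$, Eq.~\eqref{eq:runs} is at most linear in $n$.
\end{enumerate}

{\em Classical witnesses}---In the usual ground energy problem, the
lowest eigenvalue is promised to avoid an interval $(a,a+\gamma)$, and
one must decide on which side it lies. The parity tests of~\cite{ALMSS}
achieve more: with $\lambda\le1$ and constant $\gamma$, \emph{every}
eigenvalue avoids the interval. Under this stronger promise,
Eq.~\eqref{eq:band} supplies a classical witness for any Hamiltonian,
and the problem is NP-complete for small constant $\gamma$
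(Theorem~\ref{thm:np}).

Thus, unless $\mathrm{BQP}\subseteq\mathrm{NP}$, no efficient
deterministic procedure compiles quantum computations into such
Hamiltonians. Likewise, unless $\mathrm{QMA}=\mathrm{NP}$, a gap
amplification of the kind sought in~\cite{NN} must leave excited states
inside the promise interval on some instances. Amplification that
controls only the lowest eigenvalue is not ruled out.

\appendix

\section{Subgroups and truncated Hamiltonians}

We write $\sigma_P=\tr\sigma P$, and similarly $\psi_P$ for a unit
vector $\psi$. The fidelity is $\bra\psi\sigma\ket\psi$, and $C$ denotes
an absolute constant that may change from line to line. We use textbook
facts on Clifford circuits, fidelity and entropy~\cite{NC}.

Modulo phases, the Pauli operators form the vector space
$\mathbb F_2^{2n}$, with the symplectic form given by commutation. For a
subgroup $Y$, let $Y^\perp$ be the subgroup commuting with all of $Y$,
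and define $k(Y)$ by
\begin{equation}
2k(Y)=\dim Y/(Y\cap Y^\perp).
\end{equation}
For $H$ as in Eq.~\eqref{eq:H} and a set $S$ of Pauli operators, put
$H_S=\sum_{P\in S}c_PP$, and call $\sum_{P\in S}|c_P|$ the \emph{mass}
of $S$. For a subgroup,
\begin{equation}
H_Y=\E_{E\in Y^\perp}\,EHE .
\label{eq:twirl}
\end{equation}
Let $e(Y)$ be the least eigenvalue of $H_Y$. We need two facts.

\emph{(a)} If $Y'\subset Y$, then $e(Y')\ge e(Y)$, because $H_{Y'}$ is
an average of conjugates of $H_Y$. If $Y'$ has index two, then
$k(Y')\ge k(Y)-1$.

\emph{(b)} Some Clifford circuit maps $Y$ into the group generated by
all Pauli operators on $k(Y)$ qubits and the $Z$ operators on the rest.
So $H_Y$ has a ground vector $x$ of nullity at most $k(Y)$. Each $Ex$
obeys the same bound, and by Eq.~\eqref{eq:twirl} one of these vectors
has energy at most $e(Y)$ with respect to $H$.

\section{Bands of arbitrary dimension}

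\begin{thm}\label{thm:band}
Suppose that $H$ has an eigenvalue at most $a$ and none in
$(a,a+\Delta)$, and let $0<\eta\le1$. Some unit vector of nullity at
most $\exp[C(\lambda/\Delta)^{48}\eta^{-16}]$ has weight at least
$1-\eta$ on the eigenvalues not exceeding $a$. In particular, its energy
is at most $a+2\lambda\eta$.
\end{thm}

\subsection*{Halving a subgroup}

The following lemma does not use the gap. Its random product is an
imaginary-time version of Campbell's random compiler~\cite{Campbell}.

\begin{lem}\label{lem:halve}
Let $\lambda\le1$ and $0<\beta\le1/2$. There is an integer
$K=\cO(\beta^{-16})$, depending only on $\beta$, such that every
subgroup $Y$ with $2k(Y)>2^K$ has a subgroup $Y'$ of index two with
$e(Y')\le e(Y)+3\beta$.
\end{lem}

\begin{proof}
Sums run over $P\in Y$. We first choose a low-energy state whose
expectation values are rigid. The function
\begin{equation*}
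\Phi(\sigma)=\beta\sum_P|c_P|\sigma_P^2-\tr H_Y\sigma
\end{equation*}
is convex, so its maximum over all states is attained at a unit vector
$\phi$. Comparison with a ground state of $H_Y$ gives
$\bra\phi H_Y\ket\phi\le e(Y)+\beta$. Put
\begin{equation*}
M=H_Y-2\beta\sum_P|c_P|\phi_PP,\qquad \mu=\bra\phi M\ket\phi .
\end{equation*}
Expanding the inequality $\Phi(\sigma)\le\Phi(\phi)$ gives, for every
state $\sigma$,
\begin{equation}
\beta\sum_P|c_P|(\sigma_P-\phi_P)^2\le\tr M\sigma-\mu .
\label{eq:rigid}
\end{equation}
Hence $M\phi=\mu\phi$ and $M\ge\mu$. The coefficients of $M$ have
absolute sum at most $2$, so $M-\mu\le4$.

Next we sample a filter for $M$. Set
\begin{equation*}
\xi=\frac{\beta^{5/2}}6,\qquad
K=\Big\lceil\frac{8}{\beta\xi^6}\Big\rceil,\qquad t=\frac1{K\xi^2}.
\end{equation*}
Write $M=\E g$, where $g$ is a random real multiple of a Pauli operator
and $\|g\|\le2$. For independent copies $g_1,\dots,g_K$, let
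\begin{equation*}
A=\prod_{j=1}^K\big[I-t(g_j-\mu)\big],\qquad
B=\big[I-t(M-\mu)\big]^K.
\end{equation*}
Each factor of $A$ is the contraction $I-t(M-\mu)$ plus a centered term
$t(M-g_j)$, which satisfies $\E\|t(M-g_j)v\|^2\le4t^2\|v\|^2$. Cross
terms vanish in expectation, so induction on the number of factors
gives, for any fixed unit vector $v$,
\begin{equation*}
\E\|(A-B)v\|^2\le(1+4t^2)^K-1\le8Kt^2\le\beta\xi^2 .
\end{equation*}
Say that $Q\in Y$ \emph{fails} if $\|(A-B)Q\phi\|>\xi$. Each $Q$ fails
with probability at most $\beta$. Fix a sample for which the failing
operators have mass at most $\beta$. Call $Q\in Y$ \emph{good} if it
does not fail and $|\phi_Q|\ge\beta$.

For good $Q$, let $y_Q=AQ\phi$, and let $\sigma^Q$ be the corresponding
normalized state. Since $B\phi=\phi$, we have
$\|y_Q\|\ge\beta-\xi\ge\beta/2$. Since
$s(1-ts)^{2K}\le1/(Kt)=\xi^2$ for $0\le s\le4$, we also have
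$\|(M-\mu)^{1/2}y_Q\|\le\xi+2\xi$. Therefore
$\tr M\sigma^Q-\mu\le36\xi^2/\beta^2=\beta^3$.
Equation~\eqref{eq:rigid} and the Cauchy--Schwarz inequality yield
\begin{equation}
\tr H_Y\sigma^Q\le\bra\phi H_Y\ket\phi+\beta\le e(Y)+2\beta .
\label{eq:lowQ}
\end{equation}

The vector $Qy_Q=(QAQ)\phi$ depends on $Q$ only through its
\emph{syndrome}, the list of its commutation signs with
$g_1,\dots,g_K$. There are two cases.

Suppose that two good operators $Q,Q'$ have the same syndrome and that
$R=Q'Q\notin Y^\perp$. Then $\sigma^{Q'}=R\sigma^QR^\dagger$. The
elements of $Y$ that commute with $R$ form a subgroup $Y'$ of index two,
and Eq.~\eqref{eq:lowQ} gives
\begin{equation*}
\tr H_{Y'}\sigma^Q=\tfrac12\tr H_Y(\sigma^Q+\sigma^{Q'})\le e(Y)+2\beta .
\end{equation*}

Otherwise, the good operators occupy at most $2^K$ cosets of
$Y\cap Y^\perp$. Since $2k(Y)>2^K$, they do not generate $Y$, and so
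they lie in a subgroup $Y'$ of index two. Every $P\in Y\setminus Y'$
either fails or has $|\phi_P|<\beta$. Thus
\begin{equation*}
\bra\phi H_{Y'}\ket\phi\le\bra\phi H_Y\ket\phi+2\beta\le e(Y)+3\beta .
\qedhere
\end{equation*}
\end{proof}

\subsection*{The gap prevents accumulation of errors}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
If no eigenvalue exceeds $a$, any stabilizer state will do. Otherwise
rescale so that $\lambda=1$, which makes $\Delta\le2$. Put
$\zeta=\eta\Delta^2/16$. Call a subgroup $Y$ \emph{fine} if each of its
cosets in the Pauli group, other than $Y$ itself, has mass at most
$\zeta$.

Let $Y$ be fine, and let $x$ be a unit ground vector of $H_Y$.
Conjugation by $E\in Y^\perp$ multiplies the part $H_S$ belonging to a
coset $S$ by a sign. Distinct cosets give distinct characters of
$Y^\perp$, so by orthogonality
\begin{equation}
\E_{E\in Y^\perp}\|(H-e(Y))Ex\|^2=\sum_{S\ne Y}\|H_Sx\|^2\le\zeta .
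\label{eq:fine}
\end{equation}
Thus $e(Y)$ lies within $\sqrt\zeta\le\Delta/4$ of the spectrum of $H$.
Because of the gap, every fine $Y$ satisfies
\begin{equation}
e(Y)\le a+\Delta/2\quad\Longrightarrow\quad e(Y)\le a+\Delta/4 .
\label{eq:reset}
\end{equation}

The full Pauli group is fine and has ground energy at most $a$. Let $Y$
be a smallest fine subgroup with $e(Y)\le a+\Delta/2$. Set
$r=\lfloor1/\zeta\rfloor+1$ and $\beta=\Delta/(12r)$, and take $K$ from
Lemma~\ref{lem:halve}. We claim that
\begin{equation}
2k(Y)\le2^K+2r .
\label{eq:claim}
\end{equation}

If not, fact (a) lets us apply Lemma~\ref{lem:halve} $r$ times in
succession. This produces $Y'\subset Y$ of index $2^r$, and
Eq.~\eqref{eq:reset} gives
$e(Y')\le a+\Delta/4+3r\beta=a+\Delta/2$. Now enlarge $Y'$ repeatedly:
as long as the current subgroup has another coset of mass greater than
$\zeta$, adjoin that coset. Such a coset lies inside $Y$, since $Y$ is
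fine. Each step doubles the subgroup and adds mass greater than $\zeta$,
so there are fewer than $r$ steps. We end with a fine subgroup
$Y''\subsetneq Y$ with $e(Y'')\le e(Y')$. This contradicts the choice of
$Y$ and proves Eq.~\eqref{eq:claim}.

Take $x$ as in fact (b). By Eq.~\eqref{eq:fine}, some $E$ satisfies
$\|(H-e(Y))Ex\|^2\le\zeta$. Eigenvalues above the gap exceed $e(Y)$ by
at least $3\Delta/4$, so their weight in $Ex$ is at most
$16\zeta/(9\Delta^2)\le\eta$. Finally, $\beta\ge\eta\Delta^3/240$, and
Eq.~\eqref{eq:claim} gives the stated nullity. The energy bound holds
because the spectrum has diameter at most $2\lambda$.
\end{proof}

\section{Sharp bound for a unique ground state}

We prove a slightly stronger form of Eq.~\eqref{eq:unique}, in which
$\lambda$ is replaced outside the logarithm by
\begin{equation}
w=\sum_P|c_P|\sqrt{1-\psi_P^2}\le\lambda .
\end{equation}
This refinement is what makes Eq.~\eqref{eq:runs} linear in $k$.

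\begin{thm}\label{thm:unique}
Let $H$ have a unique ground state $\psi$ and a gap of at least $\Delta$
above it, and let $0<\eta\le1/2$. Some unit vector of nullity at most
\begin{equation*}
C\Big(1+\frac{w^2}{\eta\Delta^2}\Big)\log^3\frac{4\lambda}{\eta\Delta}
\end{equation*}
has fidelity at least $1-\eta$ with $\psi$.
\end{thm}

Rescale so that $\Delta=1$, which makes $\lambda\ge1/2$. Let $E_0$ be
the ground energy, let $L=\log_2(4\lambda/\eta)$, and set
\begin{equation*}
s_P=\max\Big\{\sqrt{1-\psi_P^2},\frac{\sqrt\eta}{2\lambda}\Big\},\qquad
\bar w=\sum_P|c_P|s_P .
\end{equation*}
Then $s_P\le1$ and
$\sqrt\eta/2\le\bar w\le\min\{\lambda,w+\sqrt\eta/2\}$. Fix $c=10^{-8}$,
and choose a positive integer $m=\cO(L)$ large enough that
\begin{equation}
2^{-m}\le\theta:=\frac{c\eta}{m\bar w}\le2c .
\end{equation}

\subsection*{Random filters}

We again use random products~\cite{Campbell}, now in real time. Let
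$\tau=16/\ell$ and $\pi_P=\tau|c_P|/(\theta s_P)$, with the integer
$\ell$ so large that $\sum_P\pi_P<1/2$. A \emph{slot} holds $P$ with
probability $\pi_P$ and is otherwise empty. It carries the unitary
\begin{equation*}
u=\sqrt{1-\theta^2s_P^2}\,I-i\sgn(c_P)\,\theta s_PP,
\end{equation*}
or $u=I$ if it is empty. Then $\|u-I\|\le2\theta$ and $\E u=z(H)$, where
\begin{equation*}
z(E)=1-\kappa-i\tau E,\qquad 0\le\kappa\le\tau\theta\bar w .
\end{equation*}
In particular $m\ell\kappa\le8c$, and $1-\kappa\le|z|\le1$ on the
spectrum of $H$. With $\omega=|z(E_0)|/z(E_0)$ and $\ell$ independent
slots, put
\begin{equation*}
F=\frac1\ell\sum_{j=1}^\ell\omega^ju_j\cdots u_1 .
\end{equation*}
A \emph{filter} $A$ is a product of $m$ independent copies of $F$. It is
a contraction, and emptying one slot changes it by at most $2\theta$ in
norm. Below, $x\wedge y$ is the exterior product, with
$\|x\wedge y\|^2=\|x\|^2\|y\|^2-|\langle x|y\rangle|^2$.

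\begin{lem}\label{lem:filter}
For some $b\in[1-8c,1]$, and for all fixed $x,y$ of norm at most one,
\begin{gather*}
\big\|\E A-b\ketbra\psi\psi\big\|\le\theta,\qquad
\E\|A\psi-\psi\|^2\le16c,\\
\E\|Ax\wedge Ay\|\le\theta .
\end{gather*}
\end{lem}

\begin{proof}
We have $\E F=f(H)$ with $f(E)=\ell^{-1}\sum_j[\omega z(E)]^j$, and
$1-\ell\kappa\le f(E_0)\le1$. For an eigenvalue $E\ge E_0+1$,
\begin{equation*}
|\mathrm{Im}\,\omega z(E)|=\frac{(1-\kappa)\tau(E-E_0)}{|z(E_0)|}\ge\frac\tau2 .
\end{equation*}
Summing the geometric series gives $|f(E)|\le4/(\ell\tau)=1/4$. The
first claim follows with $b=f(E_0)^m$, and the second follows from
$\E\|A\psi-\psi\|^2\le2-2b$.

For a unit vector $v$ and $j\le\ell$, the variance of $u_j\cdots u_1v$
is $1-\|z(H)^jv\|^2\le2\ell\kappa$. If $v\perp\psi$, this gives
$\E\|Fv\|\le1/4+\sqrt{2\ell\kappa}\le1/2$. Every plane has an
orthonormal basis with one vector orthogonal to $\psi$, and $F$ is a
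contraction. Hence $\E\|Fx\wedge Fy\|\le\|x\wedge y\|/2$. Applying this
to each of the $m$ factors proves the third claim.
\end{proof}

\subsection*{A coupling}

A \emph{doubled} slot holds $P$ with probability $2\pi_P$. The next
lemma is a one-sided variant of Marton's sequential
coupling~\cite{Marton}.

\begin{lem}\label{lem:couple}
Condition a sequence of independent doubled slots on an event of
probability $p>0$. It can be coupled to an equally long sequence of
independent ordinary slots so that $\E J\le\ln(1/p)$. Here $J$ counts
the positions at which the ordinary slot is occupied and differs from
the doubled one.
\end{lem}

\begin{proof}
Let $q$ be the law of one doubled slot. Let $\nu_j$ be the conditioned
law of the $j$th doubled slot, given the earlier ones. Given the past,
draw the $j$th pair from a maximal coupling of $\nu_j$ with the law of
an ordinary slot. Both sequences then have the required laws. Position
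$j$ contributes to $J$ with conditional probability at most
\begin{equation*}
\sum_Pq(P)\Big(\frac12-\frac{\nu_j(P)}{q(P)}\Big)_+\le D(\nu_j\|q),
\end{equation*}
because $(1/2-x)_+\le x\ln x-x+1$ for $x\ge0$. By the chain rule, these
relative entropies (in nats) have expected sum $\ln(1/p)$.
\end{proof}

\subsection*{Approximate invariance after dephasing}

Let $\cT_P(\rho)=(\rho+P\rho P)/2$. These channels commute. Let $W$
consist of $2m\ell$ ordinary slots $W_0$ and $2m\ell$ doubled slots
$W_1$, all independent. Let $\rho^W$ be the state obtained from $\psi$
by applying $\cT_P$ for every $P$ that occurs in $W$.

\begin{lem}\label{lem:inv}
Let $Q$ be a Pauli operator with $|\psi_Q|>\delta:=10^5\theta$. Then
$d=\|\rho^W-Q\rho^WQ\|_1$ satisfies $\E d\le0.15$.
\end{lem}

\begin{proof}
Since $d\le2$, it suffices to show that $\Pr(d>1/10)\le1/40$. Suppose
otherwise. Build two filters $A,B$ from $W_0$, and two filters $A',B'$
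from an independent sequence $W'$ of $2m\ell$ ordinary slots. Put
\begin{gather*}
G=AA'QB'^\dagger B^\dagger,\qquad \alpha=\bra\psi G\ket\psi,\\
\Gamma=\|G\psi\wedge A\psi\|+\|G^\dagger\psi\wedge B\psi\| .
\end{gather*}
The vector $A'QB'^\dagger B^\dagger\psi$ is independent of $A$, and
similarly on the other side. So Lemma~\ref{lem:filter} gives
$\E\Gamma\le2\theta$.

The first of the following conditions on $W_0$ has probability at least
$1/80$. By Markov's inequality, each of the other three fails with
probability at most $1/320$:
\begin{gather*}
\Pr(d>\tfrac1{10}\mid W_0)\ge\tfrac1{80},\qquad
\E(\Gamma\mid W_0)\le640\theta,\\
\|A\psi-\psi\|\le\tfrac1{50},\qquad \|B\psi-\psi\|\le\tfrac1{50}.
\end{gather*}
Fix $W_0$ satisfying all four. Condition $W_1$ on $d>1/10$, and couple
it to $W'$ by Lemma~\ref{lem:couple}. The law of $W'$ is unchanged, and
$\E J\le\ln80<5$.

Let $X$ be the sign of $\rho^W-Q\rho^WQ$, and let $X'=QXQ$. Both are
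contractions that commute with every Pauli operator in $W$, and
$\bra\psi X-X'\ket\psi=d$. If we empty the $J$ offending slots of $W'$,
the resulting operator $\tilde G$ obeys $X\tilde G=\tilde GX'$. Hence
$\|XG-GX'\|\le4\theta J$.

Write $G\psi=\alpha\psi+v$ and $G^\dagger\psi=\bar\alpha\psi+v'$, with
$v,v'\perp\psi$. The expectation value of $XG-GX'$ in $\psi$ gives
\begin{equation*}
|\alpha|/10\le\|v\|+\|v'\|+4\theta J .
\end{equation*}
On the other hand,
\begin{equation*}
\|v\|=\|G\psi\wedge\psi\|\le\|G\psi\wedge A\psi\|+\frac{|\alpha|+\|v\|}{50},
\end{equation*}
and likewise for $v'$. Combining these bounds,
\begin{equation*}
\Big(\frac1{10}-\frac2{49}\Big)|\alpha|\le\frac{50}{49}\Gamma+4\theta J,
\end{equation*}
so $\E|\alpha|\le12000\,\theta$.

Finally, $\E(A'QB'^\dagger)$ is within $2\theta$ of
$b^2\psi_Q\ketbra\psi\psi$ by Lemma~\ref{lem:filter}. Our choice of
$W_0$ then gives $|\E\alpha|\ge|\psi_Q|/2-2\theta$. This contradicts
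$|\psi_Q|>10^5\theta$.
\end{proof}

\subsection*{Counting qubits with entropy}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $S$ be the entropy in bits and $h_2$ the binary entropy. The
increment $S(\cT_P\rho)-S(\rho)$ is the relative entropy of $\rho$ with
respect to $\cT_P\rho$. By data processing, it can only decrease if
another of the commuting channels is applied to $\rho$ first. Therefore
\begin{equation}
S(\cT_{P_1}\cdots\cT_{P_j}\rho)-S(\rho)\le\sum_i\big[S(\cT_{P_i}\rho)-S(\rho)\big].
\label{eq:sub}
\end{equation}

We first apply this to $\psi$. The increment for $P$ is
$h_2((1-|\psi_P|)/2)\le h_2(s_P^2/2)\le CLs_P^2$, and $P$ occurs in $W$
on average $6m\ell\pi_P=96m|c_P|/(\theta s_P)$ times. Thus
\begin{equation}
\E S(\rho^W)\le CLm\bar w/\theta\le CL^3(1+w^2/\eta).
\label{eq:ent}
\end{equation}

Let $Y$ be generated by all $Q$ with $|\psi_Q|>\delta$, and let
$k=k(Y)$. Among these generators choose $Q_1,\dots,Q_{2k}$ forming a
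basis of $Y/(Y\cap Y^\perp)$. This choice does not depend on $W$. Up to
a Clifford circuit, the $Q_i$ generate the full Pauli group of $k$
qubits. Applying all the $\cT_{Q_i}$ to any state therefore leaves
entropy at least $k$.

For each $Q=Q_i$, Uhlmann's theorem and the Fuchs--van de Graaf
inequality provide purifications of $\rho^W$ and $Q\rho^WQ$ with overlap
at least $1-d/2$. Monotonicity of the Holevo information gives
$S(\cT_Q\rho^W)-S(\rho^W)\le h_2(d/4)$. By Lemma~\ref{lem:inv} and
concavity, the mean of this increment is at most $h_2(0.0375)<1/4$.
Equation~\eqref{eq:sub}, now applied to $\rho^W$, yields
\begin{equation*}
k\le\E S(\rho^W)+2k/4 .
\end{equation*}
So $k$ is at most twice the bound in Eq.~\eqref{eq:ent}.

Every $P\notin Y$ has $|\psi_P|\le\delta$, and hence $s_P\ge1/2$. It
follows that
\begin{equation*}
e(Y)\le\bra\psi H_Y\ket\psi\le E_0+2\delta\bar w\le E_0+\eta .
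\end{equation*}
Fact (b) gives a vector of nullity at most $k$ and energy at most
$E_0+\eta$. The gap is at least one, so its fidelity with $\psi$ is at
least $1-\eta$.
\end{proof}

\section{From tests to Hamiltonians}

\begin{thm}\label{thm:test}
Suppose that a nonzero projector $\Pi$ has an $(\epsilon,N)$-test, with
$0<\epsilon\le1$ and $N\ge1$.
\begin{itemize}
\item[(i)] Some unit vector $x$ of nullity at most $\exp(CN^{64})$ has
$\bra x\Pi\ket x>1-\epsilon$.
\item[(ii)] If $\Pi$ has rank one and $\epsilon\le1/8$, some unit vector
$x$ of nullity at most $C\epsilon N\log^3(2N)$ has
$\bra x\Pi\ket x\ge1-4\epsilon$.
\end{itemize}
\end{thm}

\begin{proof}
We may assume $\Pi\neq I$. Call a state \emph{valid} if it is supported
on $\Pi$, and \emph{far} if its weight on $\Pi$ is at most $1-\epsilon$.
We use the minimax method for testing convex hypotheses~\cite{GJN}.

Fix a valid $\rho$ and a far $\sigma$. For a Pauli observable with
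outcome distributions $p$ and $q$ in these states, consider the affinity
$\sum_\pm\sqrt{p_\pm q_\pm}$, and let $b$ be its least value over all
observables. By induction over the runs, the two distributions of the
full adaptive record have affinity at least $b^N$. Their total variation
distance is at least $1/3$, so their affinity is at most $\sqrt{8/9}$.
Hence $b\le1-1/(18N)$, and the minimizing observable $P$ satisfies
\begin{equation*}
\sum_\pm\frac{(q_\pm-p_\pm)^2}{q_\pm+p_\pm}\ge2(1-b)\ge g:=\frac1{9N}.
\end{equation*}
Let $h=h_0I+h_1P$ take the values $(q_\pm-p_\pm)/(q_\pm+p_\pm)$ on the
eigenspaces of $P$, with $0/0=0$. Then $\|h\|\le1$, and the sum above
equals $2\tr h(\sigma-\rho)-\tr h^2(\sigma+\rho)$.

This expression is affine in $(\rho,\sigma)$, which ranges over a
compact convex set. The contractions of the form $h_0I+h_1P$ also form a
compact set. By the minimax theorem, a single distribution of $h$ works
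for all pairs. With $H=\E h$ and $V=\E h^2\ge0$, we obtain $\lambda\le1$
and
\begin{equation}
2\tr H(\sigma-\rho)\ge g+\tr V\sigma
\label{eq:minimax}
\end{equation}
for every valid $\rho$ and far $\sigma$.

(i) Let $a$ be the largest energy of a valid state. Every far state has
energy at least $a+g/2$, and this includes all states orthogonal to
$\Pi$. By the Courant--Fischer principle, $\tr\Pi$ eigenvalues are at
most $a$, and all others are at least $a+g/2$.
Theorem~\ref{thm:band}, with $\Delta=g/2$ and $\eta=g/8$, gives a vector
of the stated nullity with energy at most $a+g/4$. This vector cannot be
far.

(ii) Let $\psi$ be a ground state of $H$, with energy $E_0$. By
Eq.~\eqref{eq:minimax} it is not far. For a unit vector $y\perp\psi$,
put
\begin{equation*}
\sigma=(1-4\epsilon)\ketbra\psi\psi+4\epsilon\ketbra yy .
\end{equation*}
The square root of the infidelity is a metric, so $\sigma$ is far.
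Writing $v=\bra\psi V\ket\psi$, Eq.~\eqref{eq:minimax} gives
\begin{equation*}
8\epsilon\big(\bra yH\ket y-E_0\big)\ge g+(1-4\epsilon)v .
\end{equation*}
Thus $\psi$ is the unique ground state, with gap at least
$\Delta=(g+v)/(16\epsilon)$. Moreover
$v\ge\E[h_1^2(1-\psi_P^2)]\ge w^2$, so
\begin{equation*}
w/\Delta\le24\epsilon\sqrt N,\qquad
1/2\le\lambda/\Delta\le144\epsilon N .
\end{equation*}
Theorem~\ref{thm:unique} with $\eta=\epsilon$ gives a vector of the
stated nullity with infidelity at most $\epsilon$ to $\psi$. The
triangle inequality completes the proof.
\end{proof}

\section{An example attaining the bounds}

Let $n\ge8$ and $1/n\le\alpha\le1/4$. Write $\ket0$ for the all-zero
string and $\ket W$ for the uniform superposition of the strings of
weight one. The state
\begin{equation*}
\ket\psi=\sqrt{1-\alpha}\,\ket0+\sqrt\alpha\,\ket W
\end{equation*}
is the unique ground state of
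\begin{equation*}
H=I-\ketbra00-tB,\qquad B=\ketbra0W+\ketbra W0,
\end{equation*}
where $t=\sqrt{\alpha(1-\alpha)}/(1-2\alpha)\le2\sqrt\alpha$. The gap is
at least $\Delta=1$. The operator $B$ is $n^{-1/2}$ times a sum of $n$
terms, each an $X$ on one qubit times the all-zero projector on the
others. Its Pauli coefficients therefore have absolute sum $\sqrt n$,
and $\lambda\le3\sqrt{\alpha n}$.

Let $\eta=\alpha/2$, and suppose that a state of nullity $k$ has
fidelity at least $1-\eta$ with $\psi$. Each of its stabilizers has
expectation value at least $1-2\eta\ge3/4$ in $\psi$. A nondiagonal
Pauli operator has $|\psi_P|\le2\sqrt{\alpha/n}<1/2$, so these
stabilizers are diagonal. The state is then supported on an affine space
of strings of dimension $k$, which carries at least $1-\eta$ of the
weight of $\psi$. This space contains the zero string and at least half
of the strings of weight one. Hence
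\begin{equation*}
k\ge\frac n2\ge\frac{\lambda^2}{36\eta\Delta^2},
\end{equation*}
and Eq.~\eqref{eq:unique} is optimal up to the logarithm.

Now take $\epsilon=\alpha/8$. A far state $\sigma$ has energy at least
$\epsilon$ above that of $\psi$. So either
$1-\bra0\sigma\ket0\ge\alpha+\epsilon/2$, or
$\tr B\sigma\le\bra\psi B\ket\psi-\epsilon/(2t)$. A uniformly random
diagonal Pauli observable gives $-1$ with probability
$(1-\bra0\sigma\ket0)/2$, so $\cO(1/\epsilon)$ runs detect the first
case. Sampling the terms of $B$ gives an unbiased estimator bounded by
$\sqrt n$, so $\cO(nt^2/\epsilon^2)=\cO(n/\epsilon)$ runs detect the
second. Thus $\psi$ has a test with $\epsilon N=\cO(n)$, while fidelity
$1-4\epsilon$ requires nullity at least $n/2$.
Theorem~\ref{thm:test}(ii) is therefore also optimal up to the
logarithm.

\section{Complexity of the gapped problem}

\begin{thm}\label{thm:np}
Fix $0<\gamma\le1$. An instance consists of a rational number $a$ and a
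list of Pauli operators with rational coefficients, defining a
Hamiltonian with $\lambda\le1$. It is promised that no eigenvalue lies
in $(a,a+\gamma)$. Deciding whether some eigenvalue is at most $a$ is in
NP. For $\gamma\le1/64$ it is NP-hard.
\end{thm}

\begin{proof}
In a positive instance, Theorem~\ref{thm:band} with $\eta=\gamma/8$
gives a state of constant nullity $k$ and energy at most $a+\gamma/4$.
The witness is its Clifford circuit together with its $k$-qubit vector,
rounded to a constant precision that keeps the energy below
$a+\gamma/2$. The verifier conjugates each term by the circuit and
computes the energy in polynomial time. In a negative instance every
state has energy at least $a+\gamma$.

Hardness follows from the standard parity test of~\cite{ALMSS}. Take a
system of quadratic equations over $\mathbb F_2$ in a vector $x$, an
NP-complete problem. Let the qubits hold $x$ and a matrix $y$, and
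replace $x_ix_j$ by $y_{ij}$ so that the equations become affine. Draw
random vectors from efficiently constructible sets of polynomial size on
which every nonzero linear form equals one with probability at least
$1/4$~\cite{NaorNaor}.

The first check rejects if $u^{\mathsf T}yv\ne(u\cdot x)(v\cdot x)$ for
random $u,v$. The second rejects if a random linear combination of the
equations is violated. Their rejection probabilities define diagonal
operators $T_1$ and $T_2$. These have polynomially many Pauli terms,
with absolute coefficient sums at most $3/2$ and $1$. On a string with
$y\ne xx^{\mathsf T}$ we have $T_1\ge1/16$, and on a string violating an
equation we have $T_2\ge1/4$. So $H=(T_1+T_2)/4$ has $\lambda\le1$ and
spectrum in $\{0\}\cup[1/64,1]$. Zero is an eigenvalue exactly when the
system has a solution.
\end{proof}

\end{document}
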